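\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EXP}{\mathbb{E}}
\newcommand{\PROB}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bF}{\overline{F}}

\begin{document}

\title{The critical list size of nearest neighbor descent in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X_1,\ldots,X_n$ be independent uniform points on the unit sphere of
$\R^d$. Nearest neighbor descent tries to build their $K$-nearest neighbor
graph by starting from random lists of length $K$ and repeatedly examining
neighbors of neighbors. We study how long the lists must be when $d$ is
proportional to $\log n$. The main result is an explicit scalar recursion
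that describes all lists after any fixed number of rounds. It yields a sharp
threshold for $(\log K)/d$. Above the threshold, the exact graph is found in a
bounded number of rounds. Below it, any bounded number of rounds finds a
vanishing fraction of the true neighbors. As $(\log n)/d$ grows, the critical
value of $K^{2/d}$ increases to $4/3$. We also disprove the conjecture of
Baron and Darling that $\lceil 2\log_K n\rceil$ rounds suffice whenever the
algorithm works: it may succeed only after a number of rounds that is
exponential in $\log_K n$.
\end{abstract}

\section{Introduction}

Many methods of clustering, visualization and manifold learning start from the
$K$-nearest neighbor graph of the data. A standard way of computing this graph
is the heuristic of Dong, Charikar, and Li \cite{DoChLi11} known as
\emph{nearest neighbor descent}, or NN-Descent. It is used, for example, in
UMAP \cite{McHeMe18} and in network reconstruction \cite{Pei24}. Experiments
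show that it is fast and accurate in low dimension, that its accuracy drops as
the dimension grows, and that longer lists compensate for the drop
\cite{DoChLi11,BaDa22}. Baron and Darling \cite{BaDa22} ask for a theory that
delineates when it works. In \cite[Section 3.1]{BaDa19} they conjecture that,
when it does work, it needs at most $\lceil 2\log_K n\rceil$ rounds. In this
paper we determine the tradeoff between dimension, list size and number of
rounds for random points on a sphere.

Let $X_1,\ldots,X_n$ be i.i.d.\ points on the unit sphere of $\R^d$, with a
density $f$ with respect to the uniform distribution. We let $d\to\infty$ and
assume throughout that
$$
\frac{\log n}{d}\to\alpha~,\qquad \frac{\log K}{d}\to\kappa~,\qquad
0<\kappa<\alpha<\infty~,\qquad \sup|\log f|=o(d)~.
$$
The algorithm keeps a list $L_t(v)\subset[n]\setminus\{v\}$ of $K$ vertices
for each $v\in[n]$. The lists $L_0(v)$ are uniformly random, and independent
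of each other and of the points. Let $G_t$ be the undirected graph that joins
each $v$ to the members of $L_t(v)$. In round $t+1$, every vertex $v$ collects
a set of \emph{candidates} other than itself, and $L_{t+1}(v)$ consists of the
$K$ candidates nearest to $X_v$. In the basic algorithm of \cite{DoChLi11},
the candidates are the members of $L_t(v)$ and the vertices that have a common
neighbor with $v$ in $G_t$. In the version of \cite{BaDa22}, they are the
neighbors of $v$ in $G_t$ and the members of their lists. Our results cover
both, since we use only the following properties.
\begin{itemize}
\item[(A1)] The members of $L_t(v)$ are candidates of $v$ in round $t+1$. Two
distinct members of a list $L_t(u)$ are candidates of each other in round
$t+1$. In the latter case we say that they \emph{meet} in round $t+1$.
\item[(A2)] Every candidate of $v$ in round $t+1$ is within distance two of
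$v$ in $G_t$.
\end{itemize}

Put $I(c)=-\frac12\log(1-c^2)$, so that the cap $\{y:\ip xy\ge c\}$ has
probability $e^{-dI(c)+o(d)}$ for $c\in[0,1)$. Define $\gamma,\rho\in(0,1)$ by
$$
I(\gamma)=\kappa~,\qquad I(\rho)=\alpha-\kappa~.
$$
The inner product of a point with its true $K$-th nearest neighbor is close to
$\rho$. We measure the progress of the algorithm by
$$
T_t(v)=\min_{w\in L_t(v)}\ip{X_v}{X_w}~.
$$
It is easy to guess how $T_t(v)$ evolves. If $X_v$ and $X_w$ both have inner
product $c$ with $X_u$, then $\ip{X_v}{X_w}=c^2+g(1-c^2)$, where $g$ is the
cosine of the angle between their components orthogonal to $X_u$. If these
components were independent, about $K$ of the $K^2$ candidates would have
$g\ge\gamma$. This suggests the recursion
\begin{equation}\label{eq:rec}
c_0=0~,\qquad c_{t+1}=c_t^2+\gamma(1-c_t^2)~.
\end{equation}
The map in \eqref{eq:rec} is increasing on $[0,1]$, and its fixed points are
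$1$ and $\gamma/(1-\gamma)$. Hence $c_t$ increases strictly to the smaller of
the two.

The components are not independent, because the algorithm uses no randomness
after its initialization and builds every list from the others. Our main
result is that the guess is nevertheless correct, for all vertices at once.

\begin{theorem}\label{thm1}
For every fixed $t\ge1$,
$$
\max_{v\in[n]}\left|T_t(v)-\min(c_t,\rho)\right|\to0
\quad\text{in probability.}
$$
Moreover, the following hold with probability tending to one.
\begin{itemize}
\item[(i)] If $c_t<\rho$, then every list $L_t(v)$ contains at most
$e^{-\delta d}K$ of the $K$ nearest neighbors of $v$, where
$\delta=\delta(\alpha,\kappa,t)>0$.
\item[(ii)] If $c_t>\rho$, then every list $L_t(v)$ consists of the $K$
nearest neighbors of $v$.
\item[(iii)] The first $t$ rounds evaluate at most $nK^{2+o(1)}$ distances.
\end{itemize}
\end{theorem}

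The critical list size is found by comparing $\lim_t c_t$ with $\rho$.

\begin{theorem}\label{thm2}
Let $\gamma_\alpha\in(0,1/2)$ be the solution of
$$
\frac{2\gamma_\alpha^2}{1-\gamma_\alpha}=1-e^{-2\alpha}~,
$$
and let $\kappa_\alpha=I(\gamma_\alpha)$. If $\kappa>\kappa_\alpha$, then
there is a $t=t(\alpha,\kappa)$ such that, with probability tending to one,
the exact $K$-nearest neighbor graph is found in $t$ rounds. If
$\kappa\le\kappa_\alpha$, then for every fixed $t$ the fraction of true
neighbors found in $t$ rounds tends to zero in probability.
\end{theorem}

As $\alpha\to0$ we have $\kappa_\alpha\sim\alpha/2$, so the lists must be
almost as long as $\sqrt n$. As $\alpha\to\infty$, the exponent
$\kappa_\alpha$ increases to $\frac12\log\frac43$. Thus lists of length
$(4/3)^{d/2}$ suffice for every $\alpha$, at a cost of $n(4/3)^{d+o(d)}$
distance evaluations, and $4/3$ is the smallest constant for which a bounded
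number of rounds always suffices.

The condition $\kappa>\kappa_\alpha$ is equivalent to
$\kappa>I(\rho/(1+\rho))$. To exponential order, $e^{-dI(\rho/(1+\rho))}$ is
the probability that two independent uniform points, each at inner product
$\rho$ from a third, have inner product at least $\rho$. So the transition
occurs when $K$ is the reciprocal of the probability that two neighbors of a
point are neighbors of each other.

Theorem \ref{thm1} also shows that the conjecture of Baron and Darling is
false, even if the factor $2$ is replaced by any other constant.

\begin{corollary}\label{cor}
Let $K=\lceil(4/3)^{d/2}\rceil$ and $n=K^m$ for a fixed integer $m\ge2$. With
probability tending to one, the exact $K$-nearest neighbor graph is found in a
bounded number of rounds. However, for $1\le t\le(4/3)^{m-1}-1$, the fraction
of true neighbors found in $t$ rounds tends to zero in probability.
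\end{corollary}

For $m=13$, say, the conjecture allows $26$ rounds, while almost no true
neighbor has been found after $30$.

The negative half of Theorem \ref{thm2} covers any fixed number of rounds, and
hence any fixed multiple of $\log_K n$. We expect that the algorithm also
fails for $\kappa<\kappa_\alpha$ when it is run until no list changes, but we
have not proved this. We also do not treat the subsampling and asynchronous
updates of optimized implementations.

Section \ref{sec:geo} states a geometric lemma about Gram determinants. In
Section \ref{sec:upper} we use it to show that the algorithm is no faster than
\eqref{eq:rec}. This is the main step, and it is needed for the positive
results too, since unexpected candidates could push useful ones out of the
lists. In Section \ref{sec:lower} we show that the algorithm is no slower than
\eqref{eq:rec}. The proofs are completed in Section \ref{sec:proofs}.

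\subsection*{Related literature}

The closest earlier work is that of Baron and Darling \cite{BaDa19}. They
prove an $O(n\log n)$ bound for a modified algorithm, which uses range queries
in place of rankings, on a homogeneous Poisson process. They also show that
NN-Descent is not subquadratic for rankings that come from a generic ordering
of the distances. Neither result concerns the ranking-based algorithm on
Euclidean data. In \cite{BaDa22} they observe that the accuracy and the
clustering coefficient of the output decline together as the dimension grows.

Laarhoven \cite{Laa18} and Prokhorenkova and Shekhovtsov \cite{PrSh20} analyze
greedy search in proximity graphs of random points on a sphere. In those
papers the graph is given, whereas our subject is its construction.

The constant $(4/3)^{d/2}$ is familiar from the lattice sieve of Nguyen and
Vidick \cite{NgVi08}. There it comes from the same cap computation, under the
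heuristic assumption that the vectors stay uniformly distributed from round to
round. No such assumption is made here.

Several of our tools are classical. Lemma \ref{lem:geo}(iii) is modeled on the
sharp convolution inequality of Beckner \cite{Bec75}. The partition in Lemma
\ref{lem:witness} is the one that defines the Dilworth truncation of a
submodular function, see Lov\'asz \cite{Lov83}. Lemmas \ref{lem:count} and
\ref{lem:lower} count rooted configurations in the spirit of Spencer
\cite{Spe90}.

\section{A geometric lemma}\label{sec:geo}

Define
$$
J(c)=-\tfrac12\log(1-c)~,\qquad \theta=\frac{2\gamma}{1+\gamma}\in(0,1)~.
$$
Since $1-c_{t+1}=(1-c_t^2)(1-\gamma)$, the recursion \eqref{eq:rec} reads
\begin{equation}\label{eq:recJ}
J(c_{t+1})=I(c_t)+J(\gamma)~.
\end{equation}
Almost surely any $d$ of the points are linearly independent, and we assume
this from now on. For a nonempty set $S$ of at most $d$ vertices, let
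$\Gamma_S$ be the Gram matrix of its points, let $e(S)$ be the number of edges
of $G_0$ inside $S$, and put
$$
F(S)=\alpha(|S|-1)-(\alpha-\kappa)e(S)+\tfrac12\log\det\Gamma_S~.
$$
Informally, $e^{dF(S)}$ is the expected number, per vertex, of sets with the
same edges and the same shape as $S$. Note that $F$ vanishes on singletons.

By the span of a set of vertices we mean the linear span of its points. For
disjoint nonempty sets $Z,Z'$, let $r(Z,Z')$ be the largest inner product
between a unit vector in the span of $Z$ and one in the span of $Z'$, and let
$$
\Lambda(Z,Z')=F(Z\cup Z')-F(Z)-F(Z')~.
$$
The next lemma is proved in the Appendix.

\begin{lemma}\label{lem:geo}
Let all sets below be nonempty subsets of one set of at most $d$ vertices.
\begin{itemize}
\item[(i)] The quantity $\Lambda(Z,Z')+I(r(Z,Z'))$ does not increase when $Z$
and $Z'$ are enlarged and kept disjoint. It is at most $\kappa$ if an edge of
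$G_0$ joins $Z$ to $Z'$.
\item[(ii)] If $Y=S\cap S'$, then $F(S\cup S')+F(Y)\le F(S)+F(S')$.
\item[(iii)] If in addition $Z\subset S\setminus Y$ and
$Z'\subset S'\setminus Y$, then
\begin{align*}
&F(S\cup S')+F(Y)-F(S)-F(S')\\
&\quad\le-\kappa+\theta\left(J(\gamma)-J(r(Z,Z'))
+\frac{I(r(Z,Y))+I(r(Z',Y))}{2}\right).
\end{align*}
\end{itemize}
\end{lemma}

\subsubsection*{On caps and wedges.}
We also need two standard estimates, see for example Becker, Ducas, Gama, and
Laarhoven \cite{BeDuGaLa16}. Fix $b,c\in[0,1)$. Uniformly over unit vectors
$x$,
\begin{equation}\label{eq:cap}
\PROB\{\ip{x}{X_1}\ge c\}=e^{-dI(c)+o(d)}~.
\end{equation}
If $2b^2<1+c$, then uniformly over unit vectors with $\ip xy\ge c$,
\begin{equation}\label{eq:wedge}
\PROB\{\ip{x}{X_1}\ge b,\ \ip{y}{X_1}\ge b\}
\ge\left(1-\frac{2b^2}{1+c}\right)^{d/2}e^{-o(d)}~.
\end{equation}
Both follow from the fact that the projection of a uniform point on a plane
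has density $\frac{d-2}{2\pi}(1-\|z\|^2)^{(d-4)/2}$. For \eqref{eq:wedge},
note that for small $\eta>0$ the projected event contains the disc of radius
$\eta$ whose center has norm $(b+\eta)\sqrt{2/(1+c)}$ and direction $x+y$. The
density $f$ changes these probabilities by factors $e^{o(d)}$ only.

We write w.h.p.\ for ``with probability tending to one.'' By \eqref{eq:cap},
Chernoff's bound and the union bound, if $I(c)<\alpha$, then w.h.p.
\begin{equation}\label{eq:capcount}
\left|\{w\ne v:\ip{X_v}{X_w}\ge c\}\right|=e^{d(\alpha-I(c))+o(d)}
\quad\text{for all }v~.
\end{equation}
In particular, the inner product of $X_v$ with its $K$-th nearest neighbor
tends to $\rho$ in probability, uniformly in $v$.

\section{An upper bound on the progress}\label{sec:upper}

By (A2), a candidate in round $t$ is reached by a walk of length at most $2^t$
in $G_0$. Such a walk may fold onto itself, and it may use an unusually tight
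cluster of points many times. We therefore do not count walks. We show instead
that every close candidate lies, together with $v$, in a set of a rare kind.

For $\beta\ge0$, call a set $W$ \emph{$\beta$-light} if $F(W)-F(Z)\le\beta$
for every nonempty $Z\subset W$.

\begin{lemma}\label{lem:count}
Fix $\beta\ge0$, $\eta>0$ and an integer $\ell$. W.h.p., every vertex belongs
to at most $e^{(\beta+\eta)d}$ sets that are $\beta$-light and have at most
$\ell$ elements.
\end{lemma}

\begin{proof}
Let $R_v$ be the number of such sets that contain $v$, and fix an integer $k$.
We bound $\EXP R_v^k$ by summing over $k$-tuples $W_1,\ldots,W_k$. Put
$$
Z_i=W_i\cap(\{v\}\cup W_1\cup\cdots\cup W_{i-1})~,\qquad
m_i=|W_i\setminus Z_i|~.
$$
Given the earlier sets, there are $O(1)$ choices for $Z_i$ and $m_i$, and at
most $n^{m_i}$ choices for the new vertices. There are $O(1)$ choices for the
set of edges of $G_0$ inside $W_i$ that touch a new vertex. Let $e_i$ be the
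number of these edges. The edge sets are disjoint for different $i$. Summing
over orientations, all of them are present with probability at most
$\prod_i(2K/(n-1))^{e_i}$, independently of the points.

If $W_i$ is $\beta$-light, then
\begin{equation}\label{eq:det}
\frac{\det\Gamma_{W_i}}{\det\Gamma_{Z_i}}\le e^{-2y_i}~,\qquad\text{where }
y_i=\alpha m_i-(\alpha-\kappa)e_i-\beta~.
\end{equation}
The left side is the product, over the new points, of the squared distance to
the span of the preceding points of $W_i$. The squared distance from a uniform
point to a subspace of dimension $j$, $1\le j<\ell$, has the beta
$((d-j)/2,j/2)$ distribution. Its moment of order $-(d-\ell)/2$ equals
$$
\frac{B((\ell-j)/2,j/2)}{B((d-j)/2,j/2)}=O(d^{j/2})~.
$$
By Markov's inequality and the assumption on $f$, the probability of
\eqref{eq:det}, given the points of $v$ and of the earlier sets, is at most
$e^{-y_id+o(d)}$. Thus the $i$-th set contributes a factor of at most
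$$
n^{m_i}\left(\frac{2K}{n-1}\right)^{e_i}e^{-y_id+o(d)}=e^{\beta d+o(d)}~.
$$
Hence $\PROB\{R_v>e^{(\beta+\eta)d}\}\le e^{-k\eta d+o(d)}$. Take
$k>\alpha/\eta$ and sum over $v$.
\end{proof}

For $r\in[0,1)$, define
\begin{align*}
P_j(r)&=\kappa-\theta\,(I(r)-I(c_j))~,\\
\phi_j(r)&=\max\left\{P_j(r),\ \kappa-\theta\,(J(r)-J(c_j))\right\}.
\end{align*}
The function $\phi_j$ is continuous and strictly decreasing, with
$\phi_j(c_j)=\kappa$. As $J(r)-I(r)=\frac12\log(1+r)$ is increasing, we have
$\phi_j(r)=P_j(r)$ for $r\ge c_j$. For $0<\epsilon<\gamma$, put
$$
\delta_0=0~,\qquad
\delta_{j+1}=2\delta_j+\phi_{j+1}(c_{j+1}-\epsilon)-\kappa~.
$$
Then $\delta_{j+1}\ge2\delta_j$, and $\delta_j\to0$ as $\epsilon\to0$ for each
fixed $j$. The next lemma is deterministic.

\begin{lemma}\label{lem:witness}
Let $t\ge1$, $d>2^t$ and $c\in[0,1)$. Assume that $T_j(u)\ge c_j-\epsilon$ for
all $u$ and all $1\le j<t$. Let $v\ne w$ be within distance two in $G_{t-1}$,
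with $\ip{X_v}{X_w}\ge c$. Then $v$ and $w$ belong to a common $\beta$-light
set of at most $2^t+1$ vertices, where
$$
\beta=\max(\phi_t(c),0)+2\delta_{t-1}~.
$$
\end{lemma}

\begin{proof}
Call $vw$ a \emph{link of level $t$}, and define links of lower levels
recursively. If a link $ab$ of level $j+1$ is an edge of $G_j$, it is also a
link of level $j$. Otherwise we pick a common neighbor $u$ of $a$ and $b$ in
$G_j$, and declare $au$ and $ub$ links of level $j$. This is possible by (A2).
For $j<t$, links of level $j$ are edges of $G_j$, so for $1\le j<t$ their
endpoints have inner product at least $c_j-\epsilon$. The set $\Omega$ of
endpoints of all links has at most $2^t+1$ elements.

\medskip\noindent{\bf Step 1: contracting the rare clusters.}
Choose a partition of $\Omega$ into nonempty \emph{blocks} $B$ that minimizes
$\sum_BF(B)$. Call a nonempty union of blocks \emph{full}, and for a full set
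$S$ put
$$
\bF(S)=F(S)-\sum_{B\subset S}F(B)~.
$$
Merging the blocks of $S$ cannot improve the partition, so
\begin{equation}\label{eq:pos}
\bF(S)\ge0~,
\end{equation}
with equality if $S$ is a block. The subtracted sum is additive. Therefore, on
full sets, we may replace $F$ by $\bF$ in the definition of $\Lambda$ and in
Lemma \ref{lem:geo}.

We claim that every full set $W$ is $\bF(W)$-light. Splitting a block $B$ into
a nonempty subset $A$ and singletons cannot improve the partition, so
$F(B)\le F(A)$. In particular $F(B)\le0$. If $B$ intersects a set $Z$, then
Lemma \ref{lem:geo}(ii) gives
$$
F(Z\cup B)\le F(Z)+F(B)-F(Z\cap B)\le F(Z)~.
$$
Now let $Z\subset W$ be nonempty, and let $Z^*$ be the union of the blocks
that intersect it. Adding these blocks one at a time and using
\eqref{eq:pos},
$$
F(Z)\ge F(Z^*)\ge\sum_{B\subset Z^*}F(B)\ge\sum_{B\subset W}F(B)~,
$$
which proves the claim. It remains to find a full set $W\ni v,w$ with
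$\bF(W)\le\beta$.

Call a full set $W$ a \emph{$j$-witness} if
\begin{itemize}
\item[(a)] $\bF(W)\le\kappa+\delta_j$, and
\item[(b)] for all disjoint full sets $Z,Z'\subset W$, there is a full set $V$
with $Z\cup Z'\subset V\subset W$ and
$$
\bF(V)-\bF(Z)-\bF(Z')\le P_j(r(Z,Z'))+\delta_j~.
$$
\end{itemize}
The endpoints of a link of level $0$ lie in a $0$-witness. Indeed, if they are
in the same block, we take this block, for which (b) is vacuous. Otherwise we
take the union of their blocks $B,B'$. By Lemma \ref{lem:geo}(i),
$\bF(B\cup B')\le\kappa-I(r(B,B'))$, which gives both (a) and (b).

\medskip\noindent{\bf Step 2: gluing two witnesses.}
Let $W_1,W_2$ be $j$-witnesses such that $Y=W_1\cap W_2$ is nonempty, and put
$U=W_1\cup W_2$. We show that for all disjoint full sets $Z,Z'\subset U$ there
is a full set $V$ with $Z\cup Z'\subset V\subset U$ and
\begin{equation}\label{eq:glue}
\bF(V)-\bF(Z)-\bF(Z')\le\phi_{j+1}(r)+2\delta_j~,\qquad r=r(Z,Z')~.
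\end{equation}

Suppose first that $Z$ and $Z'$ intersect the same witness, say $W_1$. Put
$Z_0=Z\cap W_1$, $Z_0'=Z'\cap W_1$ and $r_0=r(Z_0,Z_0')\le r$. Let
$V_0\subset W_1$ be given by (b) for $Z_0,Z_0'$, and let
$V=V_0\cup Z\cup Z'$. Since $V_0\cap(Z\cup Z')=Z_0\cup Z_0'$, parts (ii) and
(i) of Lemma \ref{lem:geo} give
\begin{align*}
\bF(V)-\bF(Z)-\bF(Z')
&\le\bF(V_0)-\bF(Z_0)-\bF(Z_0')+\Lambda(Z,Z')-\Lambda(Z_0,Z_0')\\
&\le P_j(r_0)+\delta_j-(I(r)-I(r_0))\\
&\le P_j(r)+\delta_j~,
\end{align*}
where the last step uses $\theta<1$. As $P_j\le P_{j+1}\le\phi_{j+1}$, this
proves \eqref{eq:glue}.

In the remaining case we may assume that $Z\subset W_1\setminus Y$ and
$Z'\subset W_2\setminus Y$. Let $V_1$ minimize $\bF$ among the full sets with
$Z\cup Y\subset V_1\subset W_1$. We have two bounds on $\bF(V_1)$. The first
comes from (b), and the second from (a) and \eqref{eq:pos}:
\begin{align*}
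\bF(V_1)-\bF(Z)-\bF(Y)&\le P_j(r(Z,Y))+\delta_j~,\\
\bF(V_1)-\bF(Z)&\le\bF(W_1)\le\kappa+\delta_j~.
\end{align*}
Their average is
\begin{equation}\label{eq:half}
\bF(V_1)-\bF(Z)-\tfrac12\bF(Y)
\le\kappa-\tfrac\theta2\big(I(r(Z,Y))-I(c_j)\big)+\delta_j~.
\end{equation}
Define $V_2$ in the same way from $Z'$ and $W_2$. Then $V_1\cap V_2=Y$. Add
\eqref{eq:half}, its counterpart for $V_2$, and the inequality of Lemma
\ref{lem:geo}(iii) for $S=V_1$ and $S'=V_2$. All terms that involve $Y$
cancel, and for $V=V_1\cup V_2$ we obtain
$$
\bF(V)-\bF(Z)-\bF(Z')
\le\kappa+\theta\big(I(c_j)+J(\gamma)-J(r)\big)+2\delta_j~.
$$
By \eqref{eq:recJ}, this again proves \eqref{eq:glue}.

\medskip\noindent{\bf Step 3: pruning.}
Let $j<t$, and assume that the endpoints of every link of level $j$ lie in a
$j$-witness. Let $ab$ be a link of level $j+1$ with $\ip{X_a}{X_b}\ge s\ge0$.
Then $a,b\in U=W_1\cup W_2$ for two intersecting, possibly equal,
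$j$-witnesses. Let $W$ minimize $\bF$ among the full sets with
$\{a,b\}\subset W\subset U$. If $a$ and $b$ are in the same block, then
$\bF(W)=0$. Otherwise we apply \eqref{eq:glue} to their two blocks, for which
$r\ge s$. In both cases,
\begin{equation}\label{eq:mass}
\bF(W)\le\max(\phi_{j+1}(s),0)+2\delta_j~.
\end{equation}

If $j+1<t$, we take $s=c_{j+1}-\epsilon$ and check that $W$ is a
$(j+1)$-witness. Condition (a) is \eqref{eq:mass}. For (b), let
$Z,Z'\subset W$ be disjoint and full, and put $r=r(Z,Z')$. If $r<c_{j+1}$,
then $P_{j+1}(r)\ge\kappa$, and $W$ itself serves in (b), by (a) and
\eqref{eq:pos}. If $r\ge c_{j+1}$, then $\phi_{j+1}(r)=P_{j+1}(r)$. Take
$V\subset U$ from \eqref{eq:glue}. By Lemma \ref{lem:geo}(ii) and the
minimality of $W$,
$$
\bF(V\cap W)\le\bF(V)+\bF(W)-\bF(V\cup W)\le\bF(V)~,
$$
so $V\cap W$ serves in (b).

By induction we reach $j=t-1$. Then \eqref{eq:mass}, applied to the link $vw$
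with $s=c$, gives the required set.
\end{proof}

Let $(H_t)$ denote the statement that $\max_v|T_j(v)-c_j|\to0$ in probability
for all $1\le j\le t$. The statement $(H_0)$ is empty. Combining Lemmas
\ref{lem:count} and \ref{lem:witness}, with $\epsilon$ small enough, we obtain
the following.

\begin{lemma}\label{lem:upper}
Assume $(H_{t-1})$, and fix $c\in[0,1)$ and $\eta>0$. W.h.p., for every $v$,
the number of vertices $w$ within distance two of $v$ in $G_{t-1}$ that
satisfy $\ip{X_v}{X_w}\ge c$ is at most
$$
\exp\big(d\,(\max(\phi_t(c),0)+\eta)\big)~.
$$
\end{lemma}

\section{A lower bound on the progress}\label{sec:lower}

We use Janson's inequality in the following form
\cite[Theorem 2.18]{JaLuRu00}. Let each element of a finite set be open with
probability $p$, independently, and let $\mathcal Q$ be a family of nonempty
subsets. Put $\mu=\sum_{Q\in\mathcal Q}p^{|Q|}$ and
$\Delta=\sum p^{|Q\cup Q'|}$, where the last sum is over ordered pairs of
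intersecting members of $\mathcal Q$, including $Q=Q'$. Then the probability
that no member of $\mathcal Q$ is entirely open is at most
$\exp(-\mu^2/\Delta)$.

\begin{lemma}\label{lem:lower}
Assume $(H_{t-1})$ and $c_{t-1}\le\rho$. For every $c<\min(c_t,\rho)$ that is
close enough to $\min(c_t,\rho)$, w.h.p.\ $T_t(v)\ge c$ for all $v$. If
$c_t>\rho$, then moreover, w.h.p., any two vertices with inner product at
least $c$ meet in round $t$.
\end{lemma}

\begin{proof}
{\bf Step 1: the parameters.}
Write $c=c_{t-1}^2+g(1-c_{t-1}^2)$ and $\lambda=\kappa-I(g)$. At
$c=\min(c_t,\rho)$ we have $0<g\le\gamma$ and $c\ge c_{t-1}$, and either
$g<\gamma$ or $c=c_t>c_{t-1}$. Hence, for $c$ slightly below this value,
\begin{equation}\label{eq:lambda}
c>0~,\qquad\lambda>0~,\qquad I(c)+\lambda>I(c_{t-1})~.
\end{equation}
If $c_t>\rho$, then $g<\gamma$ at $c=\rho$, so we may also assume that
\begin{equation}\label{eq:final}
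I(c)+\lambda>I(\rho)~.
\end{equation}
Fix such a $c$, and then a small $\epsilon>0$. Put $b_0=0$,
$b_j=c_j+\epsilon$ for $1\le j<t$, and $b_t=c$. For $0\le j<t$, define
$$
N_j=\left\lfloor ne^{-\epsilon d}
\left(1-\frac{2b_j^2}{1+b_{j+1}}\right)^{d/2}\right\rfloor,\qquad
q_0=p=\frac{K}{2n}~,\qquad q_{j+1}=q_j^2N_j~.
$$
If $y=x^2+z(1-x^2)$, then
$$
1-\frac{2x^2}{1+y}=\frac{(1-x^2)^2(1-z^2)}{1-y^2}~.
$$
Apply this with $(x,y,z)=(c_j,c_{j+1},\gamma)$ for $j<t-1$, and with
$(x,y,z)=(c_{t-1},c,g)$. Up to errors $O(\epsilon)+o(1)$, we find that
$d^{-1}\log N_j$ equals $I(\rho)+I(c_{j+1})-2I(c_j)$ for $j<t-1$, and
$I(\rho)+I(c)+\lambda-2I(c_{t-1})$ for $j=t-1$. These numbers are positive, as
$c_j\le\rho$ for $j<t$. By induction, up to errors of the same order,
\begin{equation}\label{eq:q}
\frac{\log q_j}{d}=I(c_j)-I(\rho)\quad(j<t)~,\qquad
\frac{\log q_t}{d}=I(c)-I(\rho)+\lambda~.
\end{equation}
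So, if $\epsilon$ is small, there is a $\delta>0$ such that for large $d$,
\begin{equation}\label{eq:growth}
N_j\ge e^{\delta d}\quad\text{and}\quad
q_jN_j=\frac{q_{j+1}}{q_j}\ge e^{\delta d}\qquad(0\le j<t)~.
\end{equation}

\medskip\noindent{\bf Step 2: the paths.}
Let $h=2^t$. By \eqref{eq:wedge}, \eqref{eq:growth} and Chernoff's bound,
w.h.p.\ the following holds for $1\le j<t$. For any two points with inner
product at least $b_{j+1}$, there are at least $N_j+h$ other points that have
inner product at least $b_j$ with both. We condition on points that satisfy
this property and \eqref{eq:capcount}.

Fix a vertex $v$ and a nonempty set $A$ of vertices $w\ne v$ with
$\ip{X_v}{X_w}\ge c$. Let $\nu(i)$ be the exponent of the largest power of two
that divides $i$. We build sequences $x_0,\ldots,x_h$ of distinct vertices as
follows. Set $x_0=v$ and choose $x_h\in A$. Then choose the other $x_i$ in
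order of decreasing $\nu(i)$. When $\nu(i)=j$, we offer exactly $N_j$ unused
vertices for $x_i$, selected by a fixed rule. For $j\ge1$, these are required
to have inner product at least $b_j$ with both $x_{i-2^j}$ and $x_{i+2^j}$.
This is possible, since the latter two have inner product at least $b_{j+1}$.
To each sequence we attach the $h$ arcs $x_i\to x_{i\pm1}$ with $i$ odd. The
arcs determine the sequence. Let $\mathcal Q$ be the family of these sets of
arcs, which we call paths.

Generate $L_0(u)$ as the $K$ indices $a\ne u$ with the smallest values of
independent uniform $[0,1]$ variables $\xi_{ua}$. Call the arc $u\to a$ open
if $\xi_{ua}\le p$. W.h.p.\ no vertex has more than $K$ outgoing open arcs, so
that $a\in L_0(u)$ for every open arc $u\to a$. By $(H_{t-1})$, w.h.p.\ we also
have $T_j(u)<b_j$ for all $u$ and $1\le j<t$.

On these two events, the ends of any open path meet in round $t$. To see this,
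we show by induction on $j\ge1$ that $x_i$ and $x_{i+2^j}$ meet in round $j$
whenever $2^j$ divides $i$. For $j=1$, both are in $L_0(x_{i+1})$. If the
claim holds for some $j<t$ and $\nu(i)=j$, then $x_{i-2^j}$ and $x_{i+2^j}$
are candidates of $x_i$ in round $j$. Their inner products with $x_i$ exceed
$T_j(x_i)$. Hence both are in $L_j(x_i)$, and they meet in round $j+1$.

\medskip\noindent{\bf Step 3: some path is open.}
We have $\mu=|\mathcal Q|p^h=|A|q_t$. For $0\le k<h$, put
$M_k=\prod_{i=1}^kpN_{\nu(i)}$. Then $M_{2^j}=q_jN_j$, and
$M_{2^j+k}=M_{2^j}M_k$ for $k<2^j$. By \eqref{eq:growth},
$M_k\ge e^{\delta d}$ for $1\le k<h$.

Fix $Q\in\mathcal Q$, and let $Q'$ be uniform on $\mathcal Q$. The
contribution of $Q$ to $\Delta$ is
\begin{equation}\label{eq:contrib}
p^h\mu\;\EXP\left\{p^{-|Q\cap Q'|}\,\mathbf 1_{Q\cap Q'\ne\emptyset}\right\}.
\end{equation}
The case $Q'=Q$ accounts for $p^h$. Otherwise, the common arcs form
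vertex-disjoint maximal segments of $Q'$, with index intervals
$[a,b]\ne[0,h]$, $a<b$. There are $O(1)$ possible systems of intervals. Given
the earlier choices, the vertex of $Q'$ with index $0<i<h$ lies on $Q$ with
probability at most $(h+1)/N_{\nu(i)}$. Therefore a given system contributes
to the expectation in \eqref{eq:contrib} at most a constant times the product,
over its intervals, of $1/\omega(a,b)$, where
$$
\omega(a,b)=p^{b-a}\prod_{i\in[a,b]\setminus\{0,h\}}N_{\nu(i)}~.
$$
Now $\omega(0,b)=M_b$ and $\omega(a,h)=M_{h-a}$. If $0<a<b<h$, let $i^*$ be
the unique index in $[a,b]$ that maximizes $\nu$. Then $\nu(i)=\nu(|i-i^*|)$
for the other $i\in[a,b]$, and so
$\omega(a,b)=N_{\nu(i^*)}M_{i^*-a}M_{b-i^*}$. In all cases
$\omega(a,b)\ge e^{\delta d}$. Summing over $Q$,
$$
\Delta\le\mu+O(\mu^2e^{-\delta d})~.
$$
If $\mu\ge e^{\delta'd}$ for some $0<\delta'<\delta$, then by Janson's
inequality, for large $d$, an open path exists except with probability at most
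$\exp(-e^{\delta'd}/2)$. This allows a union bound over $n^2$ choices of
$(v,A)$.

By \eqref{eq:capcount}, for each $v$ the vertices $w\ne v$ with
$\ip{X_v}{X_w}\ge c$ can be split into $K$ disjoint sets $A$ of size
$e^{d(I(\rho)-I(c))+o(d)}$. For each of them, \eqref{eq:q} gives
$\mu\ge e^{\lambda d/2}$ if $\epsilon$ is small. So w.h.p.\ every $v$ meets a
member of each of its $K$ sets in round $t$, and thus $T_t(v)\ge c$.

If $c_t>\rho$, then $q_t$ is exponentially large for small $\epsilon$, by
\eqref{eq:final} and \eqref{eq:q}. We may then take for $A$ every singleton,
which gives the last assertion.
\end{proof}

\section{Proofs of the main results}\label{sec:proofs}

\noindent{\bf Proof of Theorem \ref{thm1}.}
We first show by induction that $(H_t)$ holds as long as $c_t\le\rho$. Assume
$(H_{t-1})$ and $c_t\le\rho$. By Lemma \ref{lem:lower}, for every $c<c_t$,
w.h.p.\ $\min_vT_t(v)\ge c$. For $c_t<c<1$ we have $\max(\phi_t(c),0)<\kappa$.
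By Lemma \ref{lem:upper} and (A2), w.h.p.\ every vertex then has at most
$e^{-\delta d}K$ candidates with inner product at least $c$, for some
$\delta>0$. Hence $\max_vT_t(v)<c$, and $(H_t)$ follows.

If $c_t<\rho$, take $c\in(c_t,\rho)$ in the last estimate. By
\eqref{eq:capcount}, w.h.p.\ all true neighbors have inner product at least
$c$. This proves (i).

Now let $t$ be the first index with $c_t>\rho$, if there is one. Lemma
\ref{lem:lower} gives a $c<\rho$ such that w.h.p.\ all pairs with inner
product at least $c$ meet in round $t$. By \eqref{eq:capcount}, every vertex
then has its $K$ nearest neighbors among its candidates, so all lists are
exact. By (A1) they stay exact. This proves (ii). It also proves the
convergence of $T_t(v)$ to $\rho$ whenever $c_t>\rho$.

For (iii) it suffices, by (A2), to show that w.h.p.\ the maximal degree of
$G_j$ is at most $Ke^{o(d)}$ for each fixed $j$. For $j=0$ this is Chernoff's
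bound. For $j\ge1$ and any $c<\min(c_j,\rho)$, w.h.p.\ all edges of $G_j$ have
inner product at least $c$. If $c_j\le\rho$, we apply Lemma \ref{lem:upper}
and let $c\uparrow c_j$, so that $\phi_j(c)\to\kappa$. If $c_j>\rho$, we apply
\eqref{eq:capcount} and let $c\uparrow\rho$. $\square$

\medskip\noindent{\bf Proof of Theorem \ref{thm2}.}
The sequence $c_t$ increases strictly to $\min(1,\gamma/(1-\gamma))$. Hence
$c_t>\rho$ for some $t$ if $\gamma/(1-\gamma)>\rho$, and otherwise $c_t<\rho$
for all $t$. Since $(1-\rho^2)(1-\gamma^2)=e^{-2\alpha}$, the inequality
$\gamma/(1-\gamma)>\rho$ is equivalent to
$$
e^{-2\alpha}>(1-\gamma^2)\left(1-\frac{\gamma^2}{(1-\gamma)^2}\right)
=1-\frac{2\gamma^2}{1-\gamma}~.
$$
The function $2\gamma^2/(1-\gamma)$ is increasing, so this holds exactly when
$\gamma>\gamma_\alpha$. Now apply Theorem \ref{thm1}. $\square$

\medskip\noindent{\bf Proof of Corollary \ref{cor}.}
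Here $\gamma=1/2>\gamma_\alpha$, so the first claim follows from Theorem
\ref{thm2}. The numbers $u_t=1-c_t$ satisfy $u_0=1$ and
$u_{t+1}=u_t(2-u_t)/2$, so that
$$
\frac1{u_{t+1}}=\frac1{u_t}+\frac1{2-u_t}\le\frac1{u_t}+1~.
$$
For $t\le(4/3)^{m-1}-1$, it follows that
$$
1-c_t\ge\frac1{t+1}\ge\left(\frac34\right)^{m-1}=1-\rho^2>1-\rho~.
$$
Thus $c_t<\rho$, and Theorem \ref{thm1}(i) applies. $\square$

\section*{Appendix: proof of Lemma \ref{lem:geo}}

Consider two families of vectors whose union is linearly independent. Let
$\Pi,\Pi'$ be the orthogonal projections on their spans, and let
$1>\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $\Pi\Pi'$. Then
$\sigma_1$ is the largest inner product between unit vectors of the two spans.
The Gram determinant of the union, divided by the Gram determinants of the two
families, equals
\begin{equation}\label{eq:angles}
\prod_i(1-\sigma_i^2)~.
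\end{equation}
Indeed, the ratio does not depend on the bases chosen for the two spans. For
orthonormal bases it is $\det(\mathrm{Id}-C^\top C)$, where $C$ is the matrix
of inner products between them.

\medskip\noindent{\bf Proof of (i).}
Let $e(Z,Z')$ be the number of edges of $G_0$ between $Z$ and $Z'$. By
\eqref{eq:angles},
$$
\Lambda(Z,Z')+I(r(Z,Z'))
=\alpha-(\alpha-\kappa)e(Z,Z')-\sum_{i\ge2}I(\sigma_i)~.
$$
This is at most $\kappa$ if $e(Z,Z')\ge1$. If $\Pi_0,\Pi_0'$ project on
subspaces of the two spans, then $\Pi_0\Pi_0'=\Pi_0(\Pi\Pi')\Pi_0'$. So no
$\sigma_i$ decreases when the sets are enlarged, and neither does $e(Z,Z')$.
$\square$

\medskip\noindent{\bf Proof of (ii).}
We may assume that $S\setminus Y$ and $S'\setminus Y$ are nonempty, as
otherwise there is equality. Project their points on the orthogonal complement
of the span of $Y$. The two projected families have Gram determinants
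$\det\Gamma_S/\det\Gamma_Y$ and $\det\Gamma_{S'}/\det\Gamma_Y$, and their
union has Gram determinant $\det\Gamma_{S\cup S'}/\det\Gamma_Y$. Also,
$e(S\cup S')+e(Y)\ge e(S)+e(S')$. Applying \eqref{eq:angles} to the projected
families, we get
\begin{equation}\label{eq:sub}
F(S\cup S')+F(Y)-F(S)-F(S')\le-I(\sigma_1)\le0~.
\end{equation}
This proves (ii). $\square$

\medskip\noindent{\bf Proof of (iii).}
Take unit vectors $x,x'$ in the spans of $Z,Z'$ with
$\ip{x}{x'}=r=r(Z,Z')$. Let $a\le r(Z,Y)$ and $b\le r(Z',Y)$ be the norms of
their projections on the span of $Y$. Let $g$ be the cosine of the angle
between their components orthogonal to this span. Then $|g|\le\sigma_1$, so
the left side of \eqref{eq:sub} is at most $-I(g)$. Since
$1-ab\ge\sqrt{(1-a^2)(1-b^2)}$,
$$
1-r\ge1-ab-g\sqrt{(1-a^2)(1-b^2)}\ge(1-g)\sqrt{(1-a^2)(1-b^2)}~.
$$
Taking logarithms,
\begin{equation}\label{eq:J}
J(r)\le J(g)+\tfrac12\big(I(r(Z,Y))+I(r(Z',Y))\big)~.
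\end{equation}
Finally, the function
$$
\theta J(g)-I(g)=\tfrac12(1-\theta)\log(1-g)+\tfrac12\log(1+g)
$$
is concave on $(-1,1)$, and its derivative vanishes at
$g=\theta/(2-\theta)=\gamma$. Therefore
$$
-I(g)\le-\kappa+\theta\,(J(\gamma)-J(g))~.
$$
Together with \eqref{eq:J}, this proves the claim. $\square$

\end{document}
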